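# Universality and Lower Bounds for Exact Reductions in Weighted Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Lange, Karrenbauer and Andres solve weighted correlation clustering on series-parallel graphs by shrinking subgraphs attached at two nodes to single edges. We determine how far this principle extends to subgraphs attached at $k$ nodes. We prove that every real function on the partitions of $k$ nodes is, up to a constant, the optimal cost of a parallel composition of stars. Consequently, a replacement that is exact in every surrounding instance needs at least $B_k-1$ edges in the worst case, where $B_k$ is the Bell number. We show that $B_k+k^{O(1)}$ edges always suffice. For planar subgraphs attached along their outer face, with arbitrary replacements allowed, the worst case is $2^{\Theta(k)}$ edges. Finally, under the Strong Exponential Time Hypothesis, we rule out a running time of $k^{(1-\varepsilon)k}$ times a polynomial for graphs of treewidth $k$, and even for graphs with a vertex cover of size $k$.

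## 1. Introduction

Weighted correlation clustering asks for a partition of a graph that minimizes the total cost of the edges between clusters. Costs may have either sign, and the number of clusters is free. As the problem is NP-hard, instances are commonly reduced in size before they are solved.

Lange et al. (2018) give reductions that solve all instances of treewidth at most two in linear time. Their algorithm eliminates nodes of degree at most two and merges parallel edges. It succeeds because a subgraph attached at two nodes affects the rest of the instance through one number, the cost of separating these nodes. A single edge can store this number.

A subgraph attached at $k$ nodes, its *terminals*, acts through a *table* with one entry for each of the $B_k=k^{(1-o(1))k}$ partitions of the terminals. Tables arise from pairwise costs, so one may hope that they have structure which allows for small replacements. We show that they have no structure in general, even when the subgraph is a parallel composition of nodes of degree $k$.

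Firstly, we prove that every function on partitions is, up to a constant, the table of such a composition (Theorem 1). For three terminals, one node and a triangle suffice (Corollary 1).

Secondly, we determine the worst-case size of an exact replacement up to a polynomial additive term. It lies between $B_k-1$ and $B_k+k^{O(1)}$ edges (Theorems 2 and 3). The single edge of the series-parallel reduction is the case $B_2-1=1$. For subgraphs drawn in a disc with the terminals on its boundary, as they occur in image segmentation, the worst case lies between $2^{k-1}-1$ and $2^{O(k)}$ edges (Theorem 4). Here, the replacement need not be planar. These lower bounds concern rules that preserve the optimal value, up to a fixed offset, in every surrounding instance. They hold regardless of running time. They do not concern rules that inspect costs outside the subgraph.

Thirdly, we give a conditional bound for arbitrary algorithms. Dynamic programming solves instances of treewidth $k$ in time $k^k$ times a polynomial, given a tree decomposition. Under the Strong Exponential Time Hypothesis (SETH), the exponent cannot be lowered to $(1-\varepsilon)k$, even if deleting $k$ nodes leaves no edge (Theorem 5).

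## 2. Related Work

Partial optimality conditions for weighted correlation clustering are due to Alush & Goldberger (2012) and Lange et al. (2018; 2019). Stein et al. (2023) extend them to cubic objectives. For the maximum cut problem, a subgraph attached at three nodes can be replaced by a triangle (Barahona, 1983). Kaibel & Mutzel (2026) study exact reductions for maximum cut with any fixed number of parts. For weighted correlation clustering, we are not aware of an earlier characterization of tables, or of an upper bound on the size of replacements that depends only on $k$, for any $k\ge3$.

The analogous replacements for minimum cuts are the mimicking networks of Hagerup et al. (1998). Krauthgamer & Rika (2013) and Khan & Raghavendra (2014) obtain exponential lower bounds by rank and dimension arguments, and our Lemma 3 is an argument of this kind. For planar graphs with all terminals on one face, $O(k^2)$ edges preserve all minimum cuts (Goranci et al., 2020). Theorem 4 shows that this does not carry over to correlation clustering.

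Every pseudo-Boolean function is a minimum of a quadratic function over auxiliary variables (Rosenberg, 1975). Anthony et al. (2017) bound the number of these variables, also in the case where they do not interact. This is the closest analogue of Theorem 1. In our setting, clusters have no names, their number is unbounded, and a star has no access to reference labels. Universality is not automatic for restricted pairwise models: it fails within the class of submodular functions (Živný et al., 2009). Our proof of Theorem 3 assigns auxiliary nodes to Hamming balls around codewords, an idea used by Cueto et al. (2010) for restricted Boltzmann machines.

For the related multiway cut problem, Bergougnoux et al. (2020) exclude a dependence $2^{o(k\log k)}$ on the treewidth under the Exponential Time Hypothesis. Esmer et al. (2024) show, for several problems, that tight bounds for treewidth persist on graphs that fall into small components once $k$ nodes are deleted. Our proof of Theorem 5 groups variables in the manner of Lokshtanov et al. (2018).

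## 3. Problem Formulations

### 3.1. Weighted Correlation Clustering

For a finite set $S$, let $\mathcal P(S)$ be the set of its partitions. We write $u\sim v$ if $u$ and $v$ share a block of the partition under consideration. Brackets $[\,\cdot\,]$ denote the indicator of a statement, and $w(A)=\sum_{a\in A}w_a$.

**Definition 1.** Given a graph $G=(V,E)$ and costs $c\in\mathbb R^E$, *weighted correlation clustering* is the problem

$$\mathrm{OPT}(G)=\min_{\Pi\in\mathcal P(V)}c(\Pi),\qquad c(\Pi)=\sum_{uv\in E}c_{uv}\,[u\not\sim v].$$

Blocks need not be connected. Splitting them into connected components leaves the cost unchanged, so this is the minimum cost multicut problem considered by Lange et al. (2018).

### 3.2. Pieces and Tables

**Definition 2.** A *piece* $H$ is a graph $(V,E)$ with costs $c$ and a set $T\subseteq V$ of $k$ *terminals*. Its other nodes are *inner* nodes. Its *table* is

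$$F_H(\pi)=\min\{c(\Pi)\mid \Pi\in\mathcal P(V),\ \Pi|_T=\pi\},\qquad \pi\in\mathcal P(T).$$

The piece *realizes* $f\colon\mathcal P(T)\to\mathbb R$ if $F_H-f$ is constant. Two pieces are *equivalent* if one realizes the table of the other.

The sum $H+K$ of two pieces with the same terminals is obtained by identifying their terminals and adding the costs of parallel edges. Equivalence is exactly the condition under which one piece can replace another.

**Lemma 1.** *We have $F_{H+K}=F_H+F_K$. Moreover, $H$ and $H'$ are equivalent iff $\mathrm{OPT}(H+K)-\mathrm{OPT}(H'+K)$ does not depend on $K$.*

*Proof.* Partitions of $H$ and $K$ that agree on $T$ have a common extension, obtained by uniting blocks with the same terminals. This proves the first claim and the forward implication.

For the converse, fix $\pi$. Let $K$ be the complete graph on $T$ with cost $M$ within the blocks of $\pi$ and $-M$ between them. For large $M$, all optimal solutions of both sums induce $\pi$. Hence the difference of the optima is $F_H(\pi)-F_{H'}(\pi)$. ∎

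By the same gluing argument, attaching a piece to some nodes of a graph and minimizing over its inner nodes adds its table to the objective. We use this throughout. We also use that multiplying all costs by a positive number multiplies the table by that number.

### 3.3. Stars

A *star* has one inner node, joined to each $t\in T$ by an edge of cost $w_t$. This node either enters a block of $\pi$ or stays alone. The table of the star is therefore $w(T)-h_w$, where

$$h_w(\pi)=\max\Big\{0,\ \max_{A\in\pi}w(A)\Big\}.\tag{1}$$

A *star piece* is a finite sum of stars. Its terminals form a vertex cover, and its treewidth is at most $k$.

## 4. Universality of Stars

In this section, we show that star pieces realize all functions. We suppose that their tables satisfy a linear inequality. Perturbing one edge cost shows that its coefficients are proportional to the Möbius function of the partition lattice. Two explicit stars then exclude both signs of the factor.

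### 4.1. Heaviest Blocks

Call $u\in\mathbb R^S$ *generic* if distinct subsets of $S$ have distinct sums. For generic $u$ and $\sigma\in\mathcal P(S)$, let $A_\sigma(u)$ be the block of $\sigma$ with the largest sum.

**Lemma 2.** *Let $\nu(\sigma,A)$ be a real number for every $\sigma\in\mathcal P(S)$ and $A\in\sigma$. Suppose that*

$$\sum_{\tau\in\mathcal P(S)}\nu(\tau,A_\tau(u))=0\tag{2}$$

*for all generic $u$ with $u(S)>0$. Then, for every $\sigma$, the number $\nu(\sigma,A)$ does not depend on $A$.*

*Proof.* Fix $\sigma=\{S_1,\dots,S_j\}$ with $j\ge2$. The numbering of the blocks is arbitrary, so it suffices to show $\nu(\sigma,S_{j-1})=\nu(\sigma,S_j)$.

Consider the affine space $U=\{u\mid u(S_1)=\dots=u(S_j)=1\}$. For subsets $A\ne A'$, the function $u(A)-u(A')$ vanishes on all of $U$ only if

$$\mathbb 1_A-\mathbb 1_{A'}=\sum_{i=1}^j a_i\mathbb 1_{S_i}\quad\text{with}\quad\sum_{i=1}^j a_i=0.\tag{3}$$

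By avoiding finitely many proper affine subspaces, we find $u^0\in U$ such that $u^0(A)=u^0(A')$ holds only in case (3).

Pick elements $s_i\in S_i$ and a small $\delta>0$. For $\epsilon\in\{-1,1\}^{j-1}$, define

$$u^\epsilon=u^0+\sum_{i=1}^{j-1}\epsilon_i\,\delta^i\,\mathbb 1_{\{s_i\}}.$$

For small enough $\delta$, all strict inequalities between subset sums of $u^0$ persist, and $u^\epsilon(S)>0$. In case (3), let $i$ be the least index with $a_i\ne0$. Since the coefficients sum to zero, $i<j$. Thus $u^\epsilon(A)-u^\epsilon(A')$ has the sign of $a_i\epsilon_i$. In particular, $u^\epsilon$ is generic.

We claim that, for $\tau\ne\sigma$, the block $A_\tau(u^\epsilon)$ is independent of at least one sign $\epsilon_i$. This block is one of the $p$ blocks of $\tau$ that maximize $u^0$. If $p=1$, the claim is clear. Let $p\ge2$. The $p$ blocks are disjoint, so (3) shows that each is a union of blocks of $\sigma$. Since $\tau\ne\sigma$, it follows that $p\le j-1$. Define the index of such a block $A$ as the least $i$ with $S_i\subseteq A$. The comparison of two of these blocks is decided by $\epsilon_i$, where $i$ is the smaller of their indices. The largest of the $p$ indices is never used. Hence at most $p-1\le j-2$ signs matter, which proves the claim.

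Now evaluate (2) at $u^\epsilon$, multiply by $\epsilon_1\cdots\epsilon_{j-1}$, and sum over $\epsilon$. By the claim, every $\tau\ne\sigma$ contributes zero. The block $A_\sigma(u^\epsilon)$ is $S_i$ for the least $i$ with $\epsilon_i=1$, and it is $S_j$ if there is no such $i$. The terms with $\epsilon_i=1$ for some $i\le j-2$ cancel in pairs when $\epsilon_{j-1}$ is flipped. What remains is

$$(-1)^{j-2}\big(\nu(\sigma,S_{j-1})-\nu(\sigma,S_j)\big)=0.\qquad∎$$

### 4.2. Arbitrary Tables

**Theorem 1.** *Let $|T|=k\ge1$. Every function $f\colon\mathcal P(T)\to\mathbb R$ is realized by a sum of at most $B_k-1$ stars. If $f$ is rational, the costs can be chosen rational.*

*Proof.* Let $\mathcal K$ be the convex cone generated by all constant functions and all functions $-h_w$. It consists of the functions realized by star pieces. We prove $\mathcal K=\mathbb R^{\mathcal P(T)}$ by induction on $k$. The case $k=1$ is trivial.

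Let $k\ge2$, and suppose that $\mathcal K$ is not the whole space. Then it lies in a half-space through the origin. So there is a non-zero $\mu\in\mathbb R^{\mathcal P(T)}$ with $\langle\mu,g\rangle\le0$ for all $g\in\mathcal K$. In particular,

$$\langle\mu,h_w\rangle\ge0\qquad\text{for all }w\in\mathbb R^T.\tag{4}$$

*Step 1: omitting a terminal.* Fix $t\in T$ and put $S=T\setminus\{t\}$. For $\sigma\in\mathcal P(S)$ and $A\in\sigma$, let $\sigma^A$ arise from $\sigma$ by adding $t$ to $A$. Let $\sigma^\emptyset$ arise by adding the block $\{t\}$.

By induction, every function that depends only on $\pi|_S$ lies in $\mathcal K$, and so does its negative. All such functions are therefore orthogonal to $\mu$. Equivalently,

$$\mu(\sigma^\emptyset)+\sum_{A\in\sigma}\mu(\sigma^A)=0\qquad\text{for all }\sigma\in\mathcal P(S).\tag{5}$$

*Step 2: perturbing one cost.* Let $u\in\mathbb R^S$ be generic with $u(S)>0$. Then the heaviest block of every $\sigma$ is unique and has positive sum. Extend $u$ to $w\in\mathbb R^T$ by $w_t=\eta$. For small $|\eta|$,

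$$h_w(\sigma^\emptyset)=h_u(\sigma),\qquad h_w(\sigma^A)=h_u(\sigma)+\eta\,[A=A_\sigma(u)].$$

With (5), this gives $\langle\mu,h_w\rangle=\eta\sum_\sigma\mu(\sigma^{A_\sigma(u)})$. Since (4) holds for both signs of $\eta$, the sum vanishes. By Lemma 2, $\mu(\sigma^A)$ does not depend on $A\in\sigma$. So (5) becomes

$$\mu(\sigma^\emptyset)=-|\sigma|\,\mu(\sigma^A)\qquad\text{for all }A\in\sigma.\tag{6}$$

*Step 3: identifying $\mu$.* Put $\mu_0(\pi)=(-1)^{|\pi|-1}(|\pi|-1)!$. By (6), the ratio $\mu/\mu_0$ does not change when $t$ is detached from its block. This holds for every $t$, and repeated detaching turns every partition into singletons. Hence $\mu=\alpha\mu_0$ for some $\alpha\ne0$.

*Step 4: two stars of opposite sign.* For a set $R$ of $i\ge1$ terminals, let $I_R(\pi)$ indicate that every element of $R$ is a singleton of $\pi$. The Stirling numbers of the second kind satisfy $x^n=\sum_j{n\brace j}\,x(x-1)\cdots(x-j+1)$. Taking $x=-i$ and $n=k-i$, we obtain

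$$\langle\mu_0,I_R\rangle=\sum_j{k-i\brace j}(-1)^{i+j-1}(i+j-1)!=(-1)^{k-1}(i-1)!\;i^{\,k-i}.\tag{7}$$

Fix distinct terminals $a,b$. First, let $w_a=1$ and let all other costs be $-1$. Then $h_w=I_{\{a\}}$. By (4) and (7), $\alpha(-1)^{k-1}\ge0$.

Next, let $w_a=w_b=1$ and let all other costs be $-2$. Then $h_w$ equals $2$ if $\{a,b\}$ is a block, $1$ if $a$ or $b$ is a singleton, and $0$ otherwise. Thus

$$h_w=J_a+J_b-I_{\{a,b\}},$$

where $J_x$ indicates that the block of $x$ is contained in $\{a,b\}$. The function $J_a$ depends only on $\pi|_{T\setminus\{b\}}$, and $J_b$ only on $\pi|_{T\setminus\{a\}}$. By Step 1, both are orthogonal to $\mu$. By (4) and (7), $-\alpha(-1)^{k-1}2^{k-2}\ge0$.

The two inequalities force $\alpha=0$, a contradiction. So $\mathcal K$ is the whole space.

Modulo constants, this space has dimension $B_k-1$. By Carathéodory's theorem for cones, $B_k-1$ stars suffice. Finally, let $f$ be rational. Take a realization, and fix for each star and each $\pi$ a term that attains the maximum in (1). The conditions on the costs and the additive constant then form a feasible system of rational linear equations and inequalities. Such a system has a rational solution. ∎

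### 4.3. Three Terminals

For $T=\{a,b,c\}$, the realization is explicit. Put

$$D(f)=f(abc)-f(ab|c)-f(ac|b)-f(bc|a)+2f(a|b|c).$$

**Corollary 1.** *Every function on the partitions of three terminals is realized by a triangle on the terminals together with one star. The star can be omitted iff $D(f)=0$.*

*Proof.* The constant $1$ and the three functions $[s\not\sim t]$ are linearly independent and lie in the kernel of $D$. As $B_3=5$, they span it. So triangles realize precisely the functions with $D(f)=0$.

By (1), $D(-h_{(1,1,1)})=1$ and $D(-h_{(1,-1,-1)})=-1$. Choose $w=D(f)\,(1,1,1)$ if $D(f)\ge0$, and $w=|D(f)|\,(1,-1,-1)$ otherwise. Then $D(f+h_w)=0$, so $f+h_w$ is realized by a triangle. ∎

Hence every piece with three terminals can be replaced by a $K_4$. In addition, cubic correlation clustering (Stein et al., 2023) is ordinary weighted correlation clustering with one additional node per cubic term.

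## 5. Size of Exact Reductions

In this section, we bound the number of edges in a smallest equivalent piece.

### 5.1. Lower Bound

**Lemma 3.** *Let $\pi_1,\dots,\pi_N\in\mathcal P(T)$ be distinct, and let $Q=N!+1$. Suppose that $F_H(\pi_i)=\gamma+\beta Q^i$ for all $i$, with constants $\gamma$ and $\beta>0$. Then $H$ has at least $N-1$ edges.*

*Proof.* Let $x^i\in\{0,1\}^E$ be the incidence vector of the cut edges in an optimal extension of $\pi_i$. Suppose $|E|\le N-2$. Then the $N$ vectors $(1,x^i)$ are linearly dependent. By Cramer's rule, there is a non-trivial dependence with integer coefficients $a_i$ and $|a_i|\le N!$.

Since $F_H(\pi_i)=c^\top x^i$ and $\sum_i a_i=0$, we obtain $\sum_i a_iQ^i=0$. This is impossible, because $|a_i|\le Q-1$ implies that the last non-zero term outweighs all earlier terms together. ∎

**Theorem 2.** *For every $k\ge2$, there is a star piece with $k$ terminals, integer costs and at most $k(B_k-1)$ edges such that every equivalent piece has at least $B_k-1$ edges.*

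*Proof.* Enumerate all $N=B_k$ partitions and put $f(\pi_i)=Q^i$. Realize $f$ by Theorem 1 and clear denominators. Lemma 3 applies to every equivalent piece. ∎

The lower bound also holds for a larger piece with costs $\pm1$ and treewidth at most $k$. Indeed, an edge of integer cost $c_e$ is equivalent to $|c_e|$ parallel paths, each with two edges of costs $1$ and $\operatorname{sign}c_e$.

### 5.2. Upper Bound

Theorem 1 gives equivalent pieces with at most $k(B_k-1)$ edges. In order to remove the factor $k$, we let a small circuit compute an address, so that almost every edge can store one table entry.

We consider Boolean circuits of fan-in at most two. Each input is either a bit $[s\sim t]$ for terminals $s,t$, or a *free* bit. The size of a circuit counts its inputs and gates. Introduce a node $o$, and one node for each input and each gate. Call such a node *on* if it shares a block with $o$. Call a partition of these nodes and the terminals *correct* if the on/off values form an evaluation of the circuit, with the inputs $[s\sim t]$ read from the same partition.

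Every $\pi\in\mathcal P(T)$ and every choice of the free bits extend to a correct partition. Put $o$ and all nodes of value one into a new block, and leave the remaining circuit nodes as singletons.

**Lemma 4.** *For a circuit of size $s$, attaching stars with $O(s)$ edges in total adds to the objective, up to a constant, a penalty that is zero for correct partitions and at least one for all others.*

*Proof.* The correctness of one input or one gate is a property of the partition of at most four nodes, including $o$. Realize the indicator of its violation by Theorem 1, and take the sum. ∎

After multiplying these costs by a sufficiently large number, only correct partitions matter for the table.

**Theorem 3.** *Every function $f\colon\mathcal P(T)\to\mathbb R$ with $|T|=k\ge2$ is realized by a piece with at most $B_k+k^{O(1)}$ edges. In particular, every piece with $k$ terminals has an equivalent piece of this size.*

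*Proof.* By shifting and scaling, assume that $f=-g$ with $0\le g\le1$.

Describe a partition by the string of the block numbers of its terminals, with blocks numbered in order of first appearance. The number of completions of a prefix depends only on its length and its largest entry. So the lexicographic rank of $\pi$, a number in $\{0,\dots,B_k-1\}$, is computable by dynamic programming in time $k^{O(1)}$.

Let $\ell=\lceil\log_2B_k\rceil$ and $d=3\ell$. Write the rank of $\pi$ as $(d+1)p+i$ with $0\le i\le d$, and put $g_{p,i}=g(\pi)$. For pairs that do not occur, put $g_{p,i}=0$. Let $C(p)\in\{0,1\}^d$ consist of three copies of the $\ell$-bit expansion of $p$. Distinct words $C(p)$ have Hamming distance at least three.

Let $z(\pi)$ be $C(p)$ with bit $i$ flipped, or $C(p)$ itself if $i=0$. A circuit of size $k^{O(1)}$ computes the bits of $z(\pi)$, their negations, and the flag $[i=0]$. Enforce this circuit by Lemma 4.

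For each $q$ with $0\le q<\lceil B_k/(d+1)\rceil$, add a node $v_q$ with the following $d+1$ edges:

- an edge to $o$ of cost $2+g_{q,0}$;
- for $j=1,\dots,d$, an edge of cost $-(2+g_{q,0}-g_{q,j})$ to the circuit node that is on iff $z_j\ne C(q)_j$.

Only the first of these costs is positive. By (1), in a correct partition, $v_q$ contributes a constant minus

$$\max\Big\{0,\ 2+g_{q,0}-\sum_{j:\,z_j\ne C(q)_j}(2+g_{q,0}-g_{q,j})\Big\}.\tag{8}$$

Expression (8) equals $2+g_{q,0}$ if $z=C(q)$. It equals $g_{q,j}$ if the two words differ only in bit $j$. It is zero if they differ in two or more bits, because $g_{q,j}+g_{q,j'}-2-g_{q,0}\le0$.

The word $z(\pi)$ has distance at least two from every $C(q)$ with $q\ne p$. So the nodes $v_q$ together contribute $-g(\pi)-2[i=0]$, up to a constant. An edge of cost $-2$ between $o$ and the flag contributes $2[i=0]-2$. Hence the piece realizes $f$. Apart from the circuit, it has at most $B_k+d+1$ edges. ∎

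## 6. Planar Pieces

A *disc piece* is a piece drawn without crossings in a closed disc, with its terminals $t_1,\dots,t_k$ on the boundary in this order. In this section, we show that this restriction lowers the worst case, but leaves it exponential.

**Theorem 4.** *Let $k\ge2$.*

(i) *There is a disc piece with $k$ terminals such that every equivalent piece, planar or not, has at least $2^{k-1}-1$ edges.*

(ii) *Every disc piece with $k$ terminals has an equivalent piece, not necessarily planar, with $O(k^2\,64^k)$ edges.*

*Proof.* (i) For $z\in\{0,1\}^{k-1}$, let $\pi_z$ be the partition of $t_1,\dots,t_k$ into intervals with $[t_i\sim t_{i+1}]=z_i$. Given any $g\colon\{0,1\}^{k-1}\to[0,1]$, we construct a disc piece whose table at $\pi_z$ is $g(z)$ plus a constant. Lemma 3 then proves the claim.

Take a circuit with inputs $z_1,\dots,z_{k-1}$ and one output $[z=a]$ for every $a\in\{0,1\}^{k-1}$. We use AND gates with two incoming wires and one outgoing wire, and copy gates with one incoming wire and two outgoing wires. Wires may negate, and each input feeds one wire. Draw the circuit in the disc with its inputs in order on the boundary. A crossing of two wires can be simulated by a plane circuit of such gates (Goldschlager, 1977). So we may assume that there are no crossings.

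Represent each gate by a triangle with one side per wire, each output by an edge, and the inputs by the edges of the path $t_1\cdots t_k$. We call these node-disjoint subgraphs *sockets*.

Represent each wire by a *strip* with nodes $p_0,\dots,p_L$ and all edges $p_ip_{i+1}$ and $p_ip_{i+2}$. Here, $L=5$ for a plain wire and $L=6$ for a negating wire. Identify $p_0p_1$ and $p_{L-1}p_L$ with the edges at the two ends of the wire, which belong to different sockets. A strip is a triangulated polygon with both end edges on its boundary. So the identifications can be made such that the graph is plane and all gate and strip triangles are faces.

The *value* of an edge $uv$ is $[u\sim v]$. We allow the following values:

- in a copy triangle, $000$ and $111$;
- in an AND triangle, $000$, $100$, $010$ and $111$, with the outgoing side listed last;
- in a strip triangle $p_{i-1}p_ip_{i+1}$, value one on exactly one of $p_{i-1}p_i$ and $p_ip_{i+1}$, and value zero on $p_{i-1}p_{i+1}$.

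None of these patterns has exactly two ones, so each describes a partition of the three corners. By Corollary 1, one new node inside each triangle, together with costs on its sides, realizes a penalty of one for all other partitions. Finally, add the cost $-g(a)$ to the output edge of $a$. Up to a constant, this charges $g(a)$ if that edge has value one, and nothing otherwise.

Values alternate along the path $p_0\cdots p_L$ of a strip. Hence every extension of $\pi_z$ without penalty evaluates the circuit and is charged $g(z)$. Every other extension is charged at least $1\ge g(z)$. It remains to show that an extension without penalty exists.

Assign to the socket and strip edges the allowed values that result from evaluating the circuit on $z$. Let $\Pi$ consist of the connected components formed by the edges of value one. Each interior strip node $p_2,\dots,p_{L-2}$ is incident to exactly one such edge, and no edge joins two sockets. So every component is either a single edge between interior nodes, or a connected part of one socket with some pendant interior nodes.

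We check that no edge of value zero has both ends in one component. For socket edges, this holds because the values on each socket describe a partition of its nodes. Up to reversing the strip, a pendant node is a node $p_2$ attached to $p_1$. Then $p_0p_1$ has value zero, so $p_0$ lies in another component. Moreover, $p_3p_4$ has value one, and it either forms a component or is attached to the socket at the other end. So $p_1$ is the only neighbor of $p_2$ in its component. Thus $\Pi$ has the prescribed values, and it induces $\pi_z$.

(ii) Consider the partitions of the disc piece $H$ into connected clusters. The *state* of such a partition is the pair $(\rho,X)$, where $\rho$ is the induced partition of $T$ and $X$ is the set of pairs of blocks of $\rho$ whose clusters are adjacent. Let $\varphi(\rho,X)$ be the least cost of a partition with this state. Call the state *compatible* with $\pi$ if $\rho$ refines $\pi$ and $\pi$ separates every pair in $X$. Then

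$$F_H(\pi)=\min\{\varphi(\rho,X)\mid(\rho,X)\text{ is compatible with }\pi\}.\tag{9}$$

Indeed, splitting an extension of $\pi$ into connected clusters gives a compatible state. Conversely, the clusters of a compatible state can be united according to $\pi$. Neither operation changes the cost.

Disjoint paths in a disc cannot connect interleaved pairs of boundary points. Hence $\rho$ is non-crossing, which leaves at most $4^k$ choices. Represent each block by its first terminal. For the same reason, $X$ is a set of non-crossing chords of a convex $k$-gon. It is thus contained in one of at most $4^k$ triangulations, each with fewer than $2k$ edges. So at most $64^k$ states occur.

Shift and scale $\varphi$ into $[0,1]$. Introduce a free bit for each occurring state. A circuit of size $O(k^2\,64^k)$ checks that some state is selected and that all selected states are compatible with $\pi$. Enforce this circuit by Lemma 4. With one edge to $o$ each, charge $\varphi(\rho,X)$ for every selected state, and charge one if the check fails. By (9), this piece realizes $F_H$. ∎

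## 7. Running Time

Given a tree decomposition of width $k$, one can store a table for each bag and combine these tables by Lemma 1. This solves weighted correlation clustering in time $B_{k+1}\le(k+1)\,k^k$ times a polynomial. We show that the constant in the exponent is optimal under SETH. This hypothesis states that, for every $\delta>0$, there is an $r$ such that $r$-SAT with $n$ variables cannot be solved in time $O(2^{(1-\delta)n})$; cf. Impagliazzo & Paturi (2001).

**Theorem 5.** *Assume SETH, and let $\varepsilon>0$. No algorithm solves all instances with integer costs and a given vertex cover of size $k$ in time $k^{(1-\varepsilon)k}$ times a polynomial in the input length. The same holds for instances with a given tree decomposition of width at most $k$.*

*Proof.* We may assume $\varepsilon<1$. Fix $r$, and consider an $r$-CNF formula with $n$ variables, for large $n$. Put

$$b=\lfloor\log_2n-2\log_2\log_2n\rfloor,\qquad q=2^b,\qquad m=\lceil n/b\rceil.$$

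Divide the variables into $m$ groups of $b$, padding the last group. Introduce a node $v_i$ for each group and a node $u_a$ for each $a\in\{0,1\}^b$. These are $k=m+q=(1+o(1))\,n/\log_2n$ nodes. On their partitions, define

$$\Psi=(mq+1)\sum_{\{a,a'\}}[u_a\sim u_{a'}]-\sum_{i,a}[v_i\sim u_a]+\sum_{C}\ \sum_{(a_i)}\ \prod_i\,[v_i\sim u_{a_i}].$$

The first sum ranges over pairs of distinct words. In the last term, $C$ ranges over the clauses, $i$ over the groups that meet $C$, and $(a_i)$ over the assignments to these groups that falsify $C$.

If two nodes $u_a$ share a block, then $\Psi\ge1$. Otherwise, each $v_i$ shares a block with at most one of them, so $\Psi\ge-m$. Equality holds iff every $v_i$ selects an assignment to its group and no clause is falsified. Hence $\min\Psi=-m$ iff the formula is satisfiable.

Counted with multiplicity, $\Psi$ has $n^{O(r)}$ terms. Each involves at most $2r$ nodes, and the number of types of terms depends only on $r$. Realize each type by a fixed rational star piece from Theorem 1, attach one copy per term, and clear denominators. This takes polynomial time. The optimum of the resulting instance determines $\min\Psi$. The $k$ original nodes form a vertex cover, which also gives a tree decomposition of width at most $k$.

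Since $k\log_2k=(1+o(1))\,n$, the supposed algorithm would solve $r$-SAT in time $O(2^{(1-\varepsilon/2)n})$ for every $r$. This contradicts SETH. ∎

## 8. Conclusion

The series-parallel reduction extends to three terminals at the price of one additional node, and to $k$ terminals at a worst-case price of essentially $B_k$ edges. No rule that is exact in every surrounding instance can do substantially better, because parallel stars already realize every table. For disc pieces, the price is still exponential. Under SETH, the dependence of dynamic programming on the treewidth is optimal up to a factor $k^{o(k)}$. It remains open to find the base of the exponential for disc pieces, and to decide whether $O(B_k/k)$ stars suffice in Theorem 1.
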